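# Large deviations for discrete β-ensembles at varying temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle for the empirical measures of discrete $\beta$-ensembles in which $\theta=\beta/2$ depends on the number $N$ of particles. Every limit of $N\theta$ in $[0,\infty]$ is allowed. The potentials must converge locally uniformly to a continuous function and obey a logarithmic lower bound; when space is not rescaled, we also impose a mild regularity condition at infinity. The result contains the fixed-temperature theorem of Dimitrov and Zhang. When $N\theta$ has a finite positive limit and space is not rescaled, a new rate function appears, which is finite only on measures that are uniform on a union of intervals with integer gaps. Its minimizers have gaps of length exactly one, solve equations of Bethe type, and need not be unique, even for a quadratic potential.

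## 1. Introduction and main results

Discrete $\beta$-ensembles are lattice versions of log-gases, introduced by Borodin, Gorin and Guionnet [BGG17]. At fixed temperature, Dimitrov and Zhang [DiZh] proved a large deviation principle (LDP) for their empirical measures. More recently, Cuenca and Dołęga [CD1, CD2] found that certain exactly solvable ensembles of this type *crystallize* when $\beta$ is of order $1/N$. The aim of this paper is an LDP, for general potentials, that includes both situations, the temperatures between them, and those beyond them.

Section 1.1 reviews the effect of temperature on continuous log-gases. Section 1.2 introduces the discrete model and contains our results.

### 1.1. Continuous setting

For a closed set $S\subseteq\mathbb R$, let $\mathcal M(S)$ be the space of probability measures supported in $S$, with the weak topology. Throughout,
$$L(x)=\log(1+x^2).$$
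Consider the density on $\mathbb R^N$ proportional to $\prod_{i<j}|x_i-x_j|^{2\theta}\prod_i e^{-\sigma V(x_i)}$, with $V$ continuous. Suppose that $\theta$ is fixed, $\sigma=N\theta$, the density is integrable and $V-L$ is bounded below. Then the empirical measures satisfy an LDP with speed $N^2\theta$, whose rate function is, up to an additive constant,
$$E_V(\mu)=\iint\Big(\log|x-y|^{-1}+\tfrac12V(x)+\tfrac12V(y)\Big)\mu(dx)\mu(dy).\tag{1.1}$$
This goes back to Ben Arous and Guionnet [BG], and the weakly confining case is due to Hardy [Ha].

The same functional governs the case $N\theta\to\infty$. If instead $N\theta\to\gamma<\infty$ and $\sigma=1$, the speed is $N$ and an entropy term appears. General results of this kind, under various confinement hypotheses, can be found in [Be, DLR, GZ].

### 1.2. Discrete setting and main results

Let $\theta_N,h_N,\sigma_N>0$, and let $a_N\in\mathbb Z\cup\{-\infty\}$, $b_N\in\mathbb Z\cup\{\infty\}$ satisfy $a_N\le b_N$. Put
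$$\mathbb Y_N=\{\lambda\in\mathbb Z^N: b_N\ge\lambda_1\ge\dots\ge\lambda_N\ge a_N\},\qquad \ell_i=\lambda_i+(N-i)\theta_N .$$
The discrete $\beta$-ensemble with potential $V_N:\mathbb R\to\mathbb R$ is the probability measure on $\mathbb Y_N$ given by
$$\mathbb P_N(\lambda)=\frac1{Z_N}\prod_{i<j}Q_{\theta_N}(\ell_i-\ell_j)\prod_{i=1}^Ne^{-\sigma_NV_N(h_N\ell_i)},\qquad Q_\theta(x)=\frac{\Gamma(x+1)\Gamma(x+\theta)}{\Gamma(x)\Gamma(x+1-\theta)}.\tag{1.2}$$
We study the empirical measures
$$\mu_N=\frac1N\sum_{i=1}^N\delta_{h_N\ell_i}.$$

The setting of [DiZh] is $\theta_N=\theta$, $h_N=1/N$, $\sigma_N=N\theta$. Earlier work on discrete Coulomb gases includes [Jo, Fe]. Also at fixed temperature, [DD] treats the rightmost particle and [BGG26] treats ensembles with several groups of particles. For $N\theta_N\to\gamma\in(0,\infty)$, the papers [CD1, CD2] prove laws of large numbers through Jack generating functions and compute the limits of the pure Jack measures; see [CDM] for related models of random partitions. We are not aware of an earlier LDP for (1.2) with $\theta_N\to0$ or $\theta_N\to\infty$.

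**Assumption 1.** One of the following holds.

- **(E)** *Energy-dominated regime:* $N\theta_N\to\infty$, $h_NN\theta_N\to\kappa\in[0,\infty)$ and $\sigma_N=N\theta_N$.
- **(D)** *Diffuse regime:* $N\theta_N\to\gamma\in[0,\infty)$, $h_N\to0$ and $\sigma_N=1$. We set $\kappa=0$.
- **(C)** *Crystalline regime:* $N\theta_N\to\gamma\in[0,\infty)$, $h_N=1$ and $\sigma_N=1$. We set $\kappa=\gamma$.

Moreover, $h_Na_N\to a$ and $h_Nb_N\to b$, where $-\infty\le a<b\le\infty$. We write $\Delta=[a,b+\kappa]\cap\mathbb R$. We write $\Lambda=[a,b]\cap\mathbb R$ in (E) and (D), and $\Lambda=[a,b]\cap\mathbb Z$ in (C).

In all cases $h_NN\theta_N\to\kappa$. Any pair of sequences $\theta_N,h_N$ with $h_N(1+N\theta_N)$ bounded has a subsequence in one of the three regimes, after passing to lattice units if $h_N$ has a positive limit.

**Assumption 2.** The functions $V_N$ converge uniformly on compact sets to a continuous function $V$. There are $\alpha>1/2$ and $A>0$ such that, for all large $N$ and all $x\in\mathbb R$,
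$$\sigma_NV_N(x)\ge\big((N-1)\theta_N+\alpha\big)L(x)-A\sigma_N.\tag{1.3}$$
In regime (C) we require in addition that
$$V(y)\le A(1+|V(x)|)\quad\text{whenever } |x-y|\le1\text{ and }|y|\le|x|.\tag{1.4}$$

Condition (1.4) holds, for instance, if $V$ is monotone near $+\infty$ and near $-\infty$, or if $|V'|\le C(1+|V|)$. From (1.3) we get $V\ge L-A$ in (E), and $V\ge(\gamma+\alpha)L-A$ in (D) and (C).

We next describe the possible limits of $\mu_N$. For $\kappa>0$, let $\mathcal M_\kappa(\Delta)$ consist of the measures in $\mathcal M(\Delta)$ with a density bounded by $1/\kappa$, and let $\mathcal M_0(\Delta)=\mathcal M(\Delta)$.

In regime (C), a fraction $p_k$ of the $\lambda_i$ take the value $k$, and the corresponding particles fill an interval of length $\gamma p_k$. Accordingly, for $p\in\mathcal M(\Lambda)$ and $k\in\mathbb Z$ we put
$$P_k=\sum_{j\le k}p_j,\qquad y_k=k+\gamma P_k,\qquad B_k=[y_{k-1}+1,\,y_k].$$
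Let $\mu^p_k$ be the uniform measure of mass $p_k$ on $B_k$ (a point mass if $\gamma=0$), and let $\mu^p=\sum_k\mu_k^p$. The measure $\mu^p$ determines $p$. For $\gamma>0$ it has density $1/\gamma$ on $\bigcup_kB_k$.

Let $\psi=\Gamma'/\Gamma$, and adopt the convention $0\cdot\infty=0$. We define the *free energy* $\mathcal F$ on $\mathcal M(\mathbb R)$ as follows.

- In (E), $\mathcal F(\mu)=E_V(\mu)$ for $\mu\in\mathcal M_\kappa(\Delta)$.
- In (D), for $\mu=\rho(x)dx\in\mathcal M(\Delta)$ with $\int Vd\mu<\infty$,
$$\mathcal F(\mu)=\int\rho\log\rho\,dx+\gamma\iint\log|x-y|^{-1}\mu(dx)\mu(dy)+\int Vd\mu.\tag{1.5}$$
- In (C), for $p\in\mathcal M(\Lambda)$ with $\int Vd\mu^p<\infty$,
$$\begin{aligned}\mathcal F(\mu^p)={}&\sum_kp_k\log p_k-\gamma\iint\psi(1+|x-y|)\,\mu^p(dx)\mu^p(dy)\\&+\frac\gamma2\sum_{j\ne k}\iint\frac{\mu_j^p(dx)\mu^p_k(dy)}{|x-y|}+\int Vd\mu^p.\end{aligned}\tag{1.6}$$

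For all other measures, $\mathcal F=\infty$. In (1.5) and (1.6), integrability of $V$ implies that of $L$, so each term lies in $(-\infty,\infty]$.

**Theorem 1.1.** *Suppose that Assumptions 1 and 2 hold.*

1. *The sublevel sets of $\mathcal F$ are compact, and $\mathcal F_*=\min\mathcal F$ is finite.*
2. *The minimizer is unique in (E), in (D), and in (C) with $\gamma=0$.*
3. *In (C) with $\gamma>0$, every minimizer $\mu^p$ has $p_k>0$ for all $k\in\Lambda$. Thus its support consists of intervals separated by gaps of length exactly one. Whenever $k,k+1\in\Lambda$,*
$$\frac{p_{k+1}(1+\gamma p_{k+1})}{p_k(1+\gamma p_k)}=\exp\bigg(V(y_k)-V(y_k+1)+\sum_{j\ne k,k+1}\int_{B_j}\Big(\frac1{y_k-s}+\frac1{y_k+1-s}\Big)ds\bigg).\tag{1.7}$$
4. *In (C) with $\gamma>0$ and $a>-\infty$, the minimizer is unique if*
$$f(y)=V(y)-V(y+1)+\log\big[(y-a)(y-a+1)\big]-\log\big[(b+\gamma-y)(b+\gamma-1-y)\big]\tag{1.8}$$
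*is strictly increasing on $(a,b+\gamma-1)$. The last term is omitted if $b=\infty$.*

**Remark 1.2.** In regime (E), parts (1) and (2) are known from [Ha] and [DiZh, Theorem 1.1], and (1.5) is the functional of the continuous theory. The new content of Theorem 1.1 concerns (1.6). When $a$ and $b$ are finite, (1.7) takes the Bethe form
$$\prod_{a\le j<b,\ j\ne k}\frac{y_k-y_j+1}{y_k-y_j-1}=e^{f(y_k)},\qquad a\le k<b.$$
Equations of this type appear in physics as saddle point conditions for sums over partitions in the Nekrasov–Shatashvili limit [Po]. Uniqueness can fail in (C); see Corollary 4.3.

The following is our main result.

**Theorem 1.3.** *Suppose that Assumptions 1 and 2 hold. Then $Z_N<\infty$ for all large $N$, and the laws of $\mu_N$ satisfy an LDP on $\mathcal M(\mathbb R)$ with speed $N\sigma_N$ and good rate function $\mathcal F-\mathcal F_*$. The speed is thus $N^2\theta_N$ in (E), and $N$ in (D) and (C). Moreover,*
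$$\lim_{N\to\infty}\frac{\log Z_N'}{N\sigma_N}=-\mathcal F_*,\qquad\text{where } Z_N'=N!\,h_N^{N+N(N-1)\theta_N}Z_N.\tag{1.9}$$

No condition is placed on how fast $N\theta_N$ or $h_N$ converges. Together, Theorems 1.1(3) and 1.3 show that the crystallization with unit gaps, found in [CD2] for the pure Jack measures, occurs in (C) with $\gamma>0$ for every potential satisfying Assumption 2.

**Remark 1.4.** Theorem 1.3 contains [DiZh, Theorem 1.3], which is regime (E) with $\theta_N=\kappa=\theta$. That paper assumes one of two alternatives.

- In the first, $V_N\to V$ uniformly on $\mathbb R$ and $V\ge L-C$. The summability condition imposed there for $N=1$ gives $\theta V\ge\alpha L-C$ for some $\alpha>1/2$. Writing $N\theta V=(N-1)\theta V+\theta V$ yields (1.3).
- In the second, $V_N\to V$ locally uniformly and $V_N\ge(1+\xi)L-C$ with $\xi>0$. This gives (1.3) for large $N$.

The case $a=b$, also allowed there, is immediate, since $\mu_N$ then converges to the uniform law on $[a,a+\theta]$ uniformly over configurations. Section 4.2 shows that Assumption 2 is strictly weaker than these alternatives even for fixed $\theta$.

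The condition $\alpha>1/2$ cannot be relaxed to $\alpha\ge 1/2$. If $b_N=\infty$ and equality holds in (1.3) with $\alpha=1/2$, the sum over $\lambda_1$ diverges like the harmonic series.

The proof in [DiZh] replaces $Q_\theta(x)$ by $x^{2\theta}$ at a total cost $e^{O(N\log N)}$, and obtains the lower bound from a single configuration. Both steps are too coarse at speed $N$. We instead factor the interaction exactly into a multinomial coefficient and a pair interaction that can be estimated uniformly in $\theta\in(0,\infty)$. This exhibits $\lambda$ as the ordered version of an independent sample, reweighted by an energy that depends on both values and ranks. In terms of quantile functions that energy has a limit, and all three regimes can be handled together.

From there we follow the familiar scheme of combining entropy bounds with variational convergence of energies, as in [Be, DLR, GZ]. The regrouping of the factors $1+x^2$, used to handle weak confinement, comes from [Ha] and also underlies [DiZh].

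### 1.3. Outline

Section 2.1 contains the factorization, and Section 2.2 the representation by independent variables. Theorem 1.1 is proved in Section 2.3. In Section 3.1 we deduce Theorem 1.3 from three lemmas, which are proved in Sections 3.2 and 3.3. Section 4 treats Jack measures, Cauchy ensembles and Gaussian weights.

## 2. Preliminary results

Assumptions 1 and 2 are in force in Sections 2 and 3. We abbreviate $\theta_N,h_N,\sigma_N$ to $\theta,h,\sigma$, and take $N$ so large that $h\le1\le\sigma$ and (1.3) holds. Constants $C$ do not depend on $N$ or on the configuration.

With $\langle x\rangle=\sqrt{1+x^2}$, we have $|L'|\le1$ and
$$\frac{\langle x\rangle\langle y\rangle}{1+|x-y|}\ge\frac12\ \text{ for all }x,y,\qquad\frac{\langle x\rangle\langle y\rangle}{1+|x-y|}\ge\frac R3\ \text{ if }|x|,|y|\ge R.\tag{2.1}$$
We also use one fact from potential theory [DiZh, Proposition 2.4 and (2.9)]. If $V$ is continuous and $V-L$ is bounded below, then $E_V$ is convex on $\mathcal M(\mathbb R)$, and strictly convex where it is finite.

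### 2.1. Factorization of the interaction

For integers $d\ge0$ and $r\ge1$, put $x=d+r\theta$ and
$$U_\theta(d,r)=\frac1{2\theta}\int_{-\theta}^{\theta}\psi(1+x+s)\,ds-\frac{\mathbf 1\{d>0\}}{2\theta}\log\Big(1+\frac\theta x\Big).$$

**Lemma 2.1.** *Let $\theta>0$ be arbitrary. If $\lambda\in\mathbb Z^N$ is non-increasing and $m_k=\#\{i:\lambda_i=k\}$, then*
$$\prod_{i<j}Q_\theta(\ell_i-\ell_j)=\frac1{\prod_km_k!}\exp\Big(2\theta\sum_{i<j}U_\theta(\lambda_i-\lambda_j,j-i)\Big).\tag{2.2}$$
*Furthermore, with $x=d+r\theta$,*
$$0\le\log(1+x)-U_\theta(d,r)\le\frac2{1+x}+\frac1{r^2},\tag{2.3}$$
$$\Big|U_\theta(d,r)-\psi(1+x)+\frac{\mathbf 1\{d>0\}}{2x}\Big|\le2\theta.\tag{2.4}$$

*Proof.* The functional equation of $\Gamma$ gives
$$Q_\theta(x)=\frac{x}{x+\theta}\cdot\frac{\Gamma(x+1+\theta)}{\Gamma(x+1-\theta)}.$$
Hence $Q_\theta(x)=e^{2\theta U_\theta(d,r)}$ if $d>0$, and $Q_\theta(x)=\frac r{r+1}e^{2\theta U_\theta(0,r)}$ if $d=0$. For a run of $m$ equal entries of $\lambda$, the extra factors multiply to
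$$\prod_{1\le i<j\le m}\frac{j-i}{j-i+1}=\frac1{m!}.$$
This proves (2.2).

Recall that $\log(t+\frac12)\le\psi(1+t)\le\log(1+t)$ for $t\ge0$. This applies to $t=x+s$, because $x\ge\theta$. The upper bound and Jensen's inequality give the left half of (2.3).

For the right half, let $\delta=\theta/(x+\frac12)<1/r$. Then
$$\frac1{2\theta}\int_{-\theta}^\theta\log\big(x+\tfrac12+s\big)ds=\log\big(x+\tfrac12\big)-\sum_{n\ge1}\frac{\delta^{2n}}{2n(2n+1)}\ge\log(1+x)-\frac1{1+x}-\frac1{r^2}.$$
If $d>0$ then $x\ge1$, so $\frac1{2\theta}\log(1+\theta/x)\le\frac1{2x}\le\frac1{1+x}$. This completes (2.3).

Finally, (2.4) follows from $0<\psi'\le2$ on $[1,\infty)$ and $|\log(1+t)-t|\le t^2/2$ for $t\ge0$. ∎

### 2.2. Independent variables and quantile functions

Fix $\alpha_0\in(1/2,\alpha)$. Let $\omega$ be the probability measure with density $c\,e^{-\alpha_0L}$, taken with respect to Lebesgue measure in (E) and (D), and with respect to counting measure on $\mathbb Z$ in (C).

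Under a probability $\mathsf P$, let $X_1,\dots,X_N$ be independent with law $\omega$. Let $X_{(1)}\ge\dots\ge X_{(N)}$ be their ordered values, and set
$$\lambda_i=\lfloor X_{(i)}/h\rfloor.\tag{2.5}$$

For any non-increasing $\lambda\in\mathbb Z^N$ we write $z_i=h\lambda_i$, $x_i=h\ell_i$ and $\nu_N=\frac1N\sum_i\delta_{z_i}$. Put $K_{ii}=0$ and
$$\begin{aligned}K_{ij}=K_{ji}&=\tfrac12L(x_i)+\tfrac12L(x_j)-\log h-U_\theta(\lambda_i-\lambda_j,j-i)\qquad(i<j),\\ W_i&=V_N(x_i)-\sigma^{-1}\big[(N-1)\theta L(x_i)+\alpha_0L(z_i)\big].\end{aligned}$$
Define $H_N(\lambda)=\infty$ if $\lambda\notin\mathbb Y_N$, and otherwise
$$H_N(\lambda)=\frac{N\theta}{\sigma}\cdot\frac1{N^2}\sum_{i,j}K_{ij}+\frac1N\sum_iW_i.$$
For $i\neq j$, inequality (2.3) reads
$$0\le K_{ij}-\log\frac{\langle x_i\rangle\langle x_j\rangle}{h+|x_i-x_j|}\le\frac{2h}{h+|x_i-x_j|}+\frac1{(i-j)^2}.\tag{2.6}$$

**Lemma 2.2.** *We have $K_{ij}\ge-\log2$, $W_i\ge-C$, $H_N\ge-C$ and $Z_N<\infty$. Uniformly in $\lambda$,*
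$$c^NZ_N'\,\mathbb P_N(\lambda)=e^{o(N)}\,e^{-N\sigma H_N(\lambda)}\,\mathsf P(\lambda).\tag{2.7}$$

*Proof.* The bound on $K_{ij}$ follows from (2.1) and (2.6). Since $|x_i-z_i|\le hN\theta\le C$, condition (1.3) gives
$$W_i\ge\sigma^{-1}\big(\alpha L(x_i)-\alpha_0L(z_i)\big)-A\ge-C.$$
As $N\theta/\sigma$ is bounded, $H_N\ge-C$.

Next,
$$\mathsf P(\lambda)=\frac{N!}{\prod_km_k!}(ch)^N\exp\Big(-\alpha_0\sum_iL(z_i)+o(N)\Big).$$
The error is at most $\alpha_0Nh$ in (E) and (D), where $h\to0$, and it vanishes in (C). For $\lambda\in\mathbb Y_N$ the definitions give
$$N\sigma H_N=-N(N-1)\theta\log h-2\theta\sum_{i<j}U_\theta(\lambda_i-\lambda_j,j-i)+\sigma\sum_iV_N(x_i)-\alpha_0\sum_iL(z_i).$$
Combining these identities with (2.2) proves (2.7), with $Z_N\mathbb P_N(\lambda)$ read as the unnormalized weight in (1.2). Summing over $\lambda$ shows that $Z_N<\infty$. ∎

We now define the limit of $H_N$. The quantile function of $\nu\in\mathcal M(\mathbb R)$ is
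$$q_\nu(u)=\inf\{t:\nu((-\infty,t])>u\},\qquad u\in(0,1).$$
Weak convergence is equivalent to almost everywhere convergence of quantile functions. For $t>0$, a measure $\mu$ has a density bounded by $1/t$ exactly when $q_\mu(u)-tu$ is non-decreasing.

Define $\Phi:\mathcal M(\mathbb R)\to\mathcal M(\mathbb R)$ by
$$q_{\Phi(\nu)}(u)=q_\nu(u)+\kappa u.$$
Then $\Phi$ is a homeomorphism onto its image. In (E) and (D) it maps $\mathcal M(\Lambda)$ onto $\mathcal M_\kappa(\Delta)$, and in (C) we have $\Phi(p)=\mu^p$.

Let $(g,\varepsilon)=\lim_N(N\theta/\sigma,1/\sigma)$. This is $(1,0)$ in (E), and $(\gamma,1)$ in (D) and (C). For $\nu\in\mathcal M(\Lambda)$ write
$$z(u)=q_\nu(u),\qquad x(u)=z(u)+\kappa u,\qquad d(u,v)=|x(u)-x(v)|,$$
and set
$$K_\nu(u,v)=\tfrac12L(x(u))+\tfrac12L(x(v))+\begin{cases}-\log d(u,v)&\text{in (E), (D)},\\[2pt]-\psi(1+d(u,v))+\dfrac{\mathbf 1\{z(u)\ne z(v)\}}{2d(u,v)}&\text{in (C)},\end{cases}$$
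$$W_\nu(u)=V(x(u))-gL(x(u))-\varepsilon\alpha_0L(z(u)).$$
In (C) the last fraction is read as $0$ when $z(u)=z(v)$, and otherwise $d(u,v)\ge1$. As in Lemma 2.2, $K_\nu\ge-\log 2$ and $W_\nu\ge-C$. Put
$$H(\nu)=g\int_0^1\!\!\int_0^1K_\nu(u,v)\,du\,dv+\int_0^1W_\nu(u)\,du,\qquad J(\nu)=H(\nu)+\varepsilon\operatorname{Ent}(\nu|\omega),$$
where $\operatorname{Ent}$ is relative entropy. Outside $\mathcal M(\Lambda)$ we set $H=J=\infty$.

In (E) and (D), call $\nu$ *regular* if it has a bounded density and compact support in $(a,b)$. In (C), call $\nu$ regular if its support is a finite subset of $\Lambda$. Regular measures exist, and $H(\nu)$ and $\operatorname{Ent}(\nu|\omega)$ are finite for each of them.

**Lemma 2.3.** *The function $J$ has compact sublevel sets. We have $\mathcal F=\infty$ outside the image of $\Phi$, and*
$$J(\nu)=\mathcal F(\Phi(\nu))-\varepsilon\log c\qquad\text{for all }\nu\in\mathcal M(\mathbb R).\tag{2.8}$$

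*Proof.* By definition $\mathcal F=\infty$ outside $\Phi(\mathcal M(\Lambda))$. Since $\Phi$ is injective, it suffices to prove (2.8) for $\nu\in\mathcal M(\Lambda)$. In (E) this is a change of variables.

In (D) and (C) we have $W_\nu(u)\ge(\alpha-\alpha_0)L(x(u))-C$. If either side of (2.8) is finite, it follows that $L(x(u))$, $L(z(u))$ and $V(x(u))$ are integrable. In that case
$$\operatorname{Ent}(\nu|\omega)=\sum_kp_k\log p_k+\alpha_0\int_0^1L(z(u))\,du-\log c\tag{2.9}$$
for $\nu=p$ in (C). The same holds in (D) with $\int\rho\log\rho$ in place of the sum, both sides being infinite if $\nu$ has no density. All terms containing $L$ now cancel in $J$, which gives (2.8).

Suppose that $\nu_n\to\nu$ in the closed set $\mathcal M(\Lambda)$. The quantile functions converge almost everywhere. In (C) they are integer valued, so at almost every point they eventually equal their limit. Hence $K_{\nu_n}\to K_\nu$ and $W_{\nu_n}\to W_\nu$ almost everywhere. By Fatou's lemma $H$ is lower semicontinuous, and therefore so is $J$.

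In (D) and (C) we have $J\ge\operatorname{Ent}(\cdot|\omega)-C$, and relative entropy has compact sublevel sets. In (E), (2.1) gives
$$J(\nu)\ge\Phi(\nu)(\{|x|\ge R\})^2\log(R/3)-C\qquad(R\ge3),$$
so the sublevel sets are tight. ∎

In (C), moving mass between sites also moves the intervals $B_k$. Truncation therefore needs some care, and this is the only place where (1.4) is used.

**Lemma 2.4.** *In (C) there are $R_n^-<R_n^+$ in $\Lambda$, with $R_n^-\to a$ and $R_n^+\to b$, that have the following property. If $J(p)<\infty$ and $p^{(n)}$ is the image of $p$ under the nearest point projection onto $[R_n^-,R_n^+]$, then $p^{(n)}\to p$ and $J(p^{(n)})\to J(p)$.*

*Proof.* Let $\bar V=1+V-\inf V$. Then $L\le C\bar V$. Iterating (1.4) gives
$$\bar V(y)\le C\bar V(x)\quad\text{if }xy\ge0\text{ and }|y|\le|x|\le|y|+\gamma+1.\tag{2.10}$$

If $b<\infty$, take $R_n^+=b$. Otherwise let $s_n$ minimize $V$ on $[n,\infty)$, and take $R_n^+=\lfloor s_n-\gamma\rfloor$. If $a>-\infty$, take $R_n^-=a$. Otherwise let $s_n'$ minimize $V$ on $(-\infty,-n]$, and take $R_n^-=\lceil s'_n\rceil$. We consider only large $n$.

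Let $z,x$ and $z^{(n)},x^{(n)}$ be the functions on $(0,1)$ attached to $p$ and $p^{(n)}$. For each $u$, eventually $z^{(n)}(u)=z(u)$. We claim that
$$\bar V(x^{(n)}(u))\le C\bar V(x(u)),\tag{2.11}$$
with $C$ independent of $n$ and $u$.

Suppose that $z(u)>R_n^+$. Then $x^{(n)}(u)=R_n^++\gamma u$ lies in $[s_n-\gamma-1,s_n]$ and is less than $x(u)$. If $x(u)\le s_n$, then (2.10) gives (2.11) directly. If $x(u)>s_n$, then $\bar V(x^{(n)}(u))\le C\bar V(s_n)\le C\bar V(x(u))$. If $z(u)<R_n^-$, then $x^{(n)}(u)\in[s_n',s_n'+\gamma+1]$ and the argument is symmetric. In the remaining case $x^{(n)}(u)=x(u)$. This proves (2.11).

By (2.11), $|W_{p^{(n)}}(u)|$ and $L(z^{(n)}(u))$ are at most $C\bar V(x(u))$, and $|K_{p^{(n)}}(u,v)|\le C\bar V(x(u))+C\bar V(x(v))$. These bounds are integrable, so $H$ and the integral in (2.9) converge by dominated convergence.

Finally, $\sum p_k\log p_k$ is a convergent series of non-positive terms, by (2.9). The corresponding sum for $p^{(n)}$ differs from a partial sum of this series by at most two terms $t\log t$ with $t\to0$. ∎

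### 2.3. Proof of Theorem 1.1

**Step 1.** We prove parts (1) and (2). By Lemma 2.3, the sublevel sets of $\mathcal F$ are continuous images of those of $J$. Since $J$ is bounded below and is finite at regular measures, part (1) follows.

In (E), uniqueness follows from the strict convexity of $E_V$. In (D), and in (C) with $\gamma=0$, we have on $\mathcal M(\Lambda)$
$$\mathcal F(\mu)=\operatorname{Ent}(\mu|\omega)+\gamma E_L(\mu)+\int\big(V-(\gamma+\alpha_0)L\big)d\mu+\log c.$$
Each term is convex and bounded below, and the first is strictly convex where finite. This proves (2).

**Step 2.** We prove part (3). From now on we are in (C) with $\gamma>0$, and we write $\mathcal F(p)$ for $\mathcal F(\mu^p)$.

Suppose that $\mathcal F(p)<\infty$, that $k,k+1\in\Lambda$, and that $p_k+p_{k+1}>0$. Vary $P_k$ in $[P_{k-1},P_{k+1}]$ with all other $P_j$ fixed. This moves only the right end $y=y_k$ of $B_k$ and the left end $y+1$ of $B_{k+1}$, so that $\partial\mu^p/\partial P_k=\delta_y-\delta_{y+1}$.

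The function $t\mapsto\int\psi(1+|t-s|)\mu^p(ds)$ is finite and continuous, and distinct intervals $B_j$ are at distance at least one. Hence $\mathcal F$ is continuous in $P_k$, and it can be differentiated in the open interval by Leibniz's rule. Using $\psi(t+1)-\psi(t)=1/t$, the derivatives of the four terms of (1.6) are, in order,
$$\begin{gathered}\log\frac{p_k}{p_{k+1}},\qquad\quad 2\sum_{j\le k}\int_{B_j}\frac{ds}{y+1-s}-2\sum_{j\ge k+1}\int_{B_j}\frac{ds}{s-y},\\ \sum_{j\ne k}\int_{B_j}\frac{ds}{|y-s|}-\sum_{j\ne k+1}\int_{B_j}\frac{ds}{|y+1-s|},\qquad\quad V(y)-V(y+1).\end{gathered}$$
In the two middle expressions, $B_k$ contributes $\log(1+\gamma p_k)$ in total, and $B_{k+1}$ contributes $-\log(1+\gamma p_{k+1})$. Thus $D_k=\partial\mathcal F/\partial P_k$ equals
$$D_k=\log\frac{p_k(1+\gamma p_k)}{p_{k+1}(1+\gamma p_{k+1})}+\sum_{j\ne k,k+1}\int_{B_j}\Big(\frac1{y-s}+\frac1{y+1-s}\Big)ds+V(y)-V(y+1).\tag{2.12}$$

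The sum is at most $2\gamma$ in absolute value. Therefore $D_k\to-\infty$ as $p_k\to0$, and $D_k\to+\infty$ as $p_{k+1}\to0$. At a minimizer, $p_k+p_{k+1}>0$ thus forces both numbers to be positive and $D_k=0$. Some $p_k$ is positive, so all of them are, and (1.7) holds.

**Step 3.** We prove part (4). Assume first that $b<\infty$ and that $p_k>0$ for all $k\in\Lambda$. The $j$-th integral in (2.12) equals
$$\log\frac{(y_k-y_{j-1}-1)(y_k-y_{j-1})}{(y_k-y_j)(y_k-y_j+1)}.$$
Also $\gamma p_j(1+\gamma p_j)=(y_j-y_{j-1}-1)(y_j-y_{j-1})$, while $y_{a-1}=a-1$ and $y_b=b+\gamma$. After cancellation, (2.12) becomes
$$D_k=f(y_k)+\sum_{a\le j<b,\ j\ne k}\phi(y_k-y_j),\qquad\phi(t)=\log\frac{t-1}{t+1}\quad(|t|>1).$$
This also proves the formula in Remark 1.2.

The function $\phi$ is odd and increasing on $(1,\infty)$, and $\phi'\ge\frac2{\gamma(2+\gamma)}$ on $(1,1+\gamma]$. Let $\tilde p$ be a second point of the open simplex. Pair the terms $(j,k)$ and $(k,j)$ in $\sum_k(D_k-\tilde D_k)(y_k-\tilde y_k)$. Each pair $j<k$ contributes
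$$\big[\phi(y_k-y_j)-\phi(\tilde y_k-\tilde y_j)\big]\big[(y_k-y_j)-(\tilde y_k-\tilde y_j)\big]\ge0.$$
Keep only the pairs with $j=k-1$, for which $y_k-y_j=1+\gamma p_k$. Dividing by $\gamma$, we get
$$\sum_k(D_k-\tilde D_k)(P_k-\tilde P_k)\ge\frac1\gamma\sum_k\big(f(y_k)-f(\tilde y_k)\big)(y_k-\tilde y_k)+\frac2{2+\gamma}\sum_{a<k<b}(p_k-\tilde p_k)^2.$$
So $\mathcal F$ is strictly convex on the open simplex. That set contains all minimizers by Step 2, which proves uniqueness for $b<\infty$.

The same inequality shows that $\mathcal F(p)-\frac1{2+\gamma}\sum_{a<k<b}p_k^2$ is convex. By continuity, on the closed simplex,
$$\mathcal F\Big(\frac{p+\tilde p}2\Big)\le\frac{\mathcal F(p)+\mathcal F(\tilde p)}2-\frac1{4(2+\gamma)}\sum_{a<k<b}(p_k-\tilde p_k)^2.\tag{2.13}$$

Now let $b=\infty$, and let $p,\tilde p$ be minimizers. Replacing $b$ by $R_n^+$ adds an increasing function to $f$, so (2.13) applies to the truncations $p^{(n)},\tilde p^{(n)}$. Let $n\to\infty$, using Lemma 2.4 on the right and lower semicontinuity on the left. We obtain
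$$\mathcal F_*\le\mathcal F_*-\frac1{4(2+\gamma)}\sum_{k>a}(p_k-\tilde p_k)^2,$$
and so $p=\tilde p$. ∎

## 3. LDP for $\mu_N$

We first prove an LDP for the unshifted empirical measures $\nu_N$, and then transport it by $\Phi$.

### 3.1. Proof of Theorem 1.3

The proof uses three lemmas. The first two are proved in Section 3.2, and the third in Section 3.3.

**Lemma 3.1.** *Let $\lambda^N\in\mathbb Z^N$ be non-increasing vectors, defined for $N$ in an infinite set, and let $\nu^N=\frac1N\sum_i\delta_{h\lambda_i^N}$.*

*(a) If $\nu^N\to\nu$, then $\liminf H_N(\lambda^N)\ge H(\nu)$.*

*(b) In (E), if $\sup_NH_N(\lambda^N)<\infty$, then $(\nu^N)$ is tight.*

**Lemma 3.2.** *Let $\nu$ be regular. Under $\mathsf P^\nu$, let $X_1,X_2,\dots$ be independent with law $\nu$, and define $\lambda$ from $X_1,\dots,X_N$ by (2.5). Then $\nu_N\to\nu$ and $H_N(\lambda)\to H(\nu)$ in probability.*

**Lemma 3.3.** *If $J(\nu)<\infty$, there are regular measures $\nu^{(n)}\to\nu$ with $\limsup J(\nu^{(n)})\le J(\nu)$.*

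*Proof of Theorem 1.3.* Finiteness of $Z_N$ is part of Lemma 2.2. For $\mathcal A\subseteq\mathcal M(\mathbb R)$ let
$$S_N(\mathcal A)=\mathsf E\big[e^{-N\sigma H_N(\lambda)}\,\mathbf 1\{\nu_N\in\mathcal A\}\big],$$
where the expectation is under $\mathsf P$. In Steps 1 and 2 we show that, for closed $\mathcal C$ and open $\mathcal O$,
$$\limsup_{N\to\infty}\frac{\log S_N(\mathcal C)}{N\sigma}\le-\inf_{\mathcal C}J,\qquad\liminf_{N\to\infty}\frac{\log S_N(\mathcal O)}{N\sigma}\ge-\inf_{\mathcal O}J.\tag{3.1}$$

**Step 1.** We prove the upper bound. In (E), let $e_N=\inf\{H_N(\lambda):\nu_N\in\mathcal C\}$, so that $S_N(\mathcal C)\le e^{-N\sigma e_N}$. We may suppose that $\liminf e_N<\infty$. Choose configurations within $1/N$ of the infimum, along a subsequence realizing the lower limit. By Lemma 3.1, their empirical measures have a limit point $\nu\in\mathcal C$, and $\liminf e_N\ge H(\nu)=J(\nu)$. This is the required bound.

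Consider (D) and (C), where $\sigma=1$. The Lévy distance from $\nu_N$ to $\frac1N\sum\delta_{X_i}$ is at most $h\to0$ in (D), and it is zero in (C). By Sanov's theorem and exponential equivalence [DeZe, Theorems 6.2.10 and 4.2.13], $\nu_N$ satisfies under $\mathsf P$ an LDP with speed $N$ and good rate function $\operatorname{Ent}(\cdot|\omega)$.

Fix real numbers $m<\inf_{\mathcal C}J$ and $M>0$, and let $\mathcal C_M=\mathcal C\cap\{\operatorname{Ent}(\cdot|\omega)\le M\}$. For $\nu\in\mathcal C_M$ choose $m_1<H(\nu)$ and $m_2<\operatorname{Ent}(\nu|\omega)$ with $m_1+m_2=m$. There is a closed ball $\mathcal B$ about $\nu$ with the following two properties:

- $\operatorname{Ent}(\cdot|\omega)\ge m_2$ on $\mathcal B$;
- for all large $N$, $H_N(\lambda)\ge m_1$ whenever $\nu_N\in\mathcal B$.

The first comes from lower semicontinuity. If the second failed for every ball, a diagonal sequence would contradict Lemma 3.1(a). Hence $\limsup N^{-1}\log S_N(\mathcal B)\le-m$.

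The interiors of finitely many such balls cover the compact set $\mathcal C_M$. The rest $\mathcal C'$ of $\mathcal C$ is closed, and the entropy exceeds $M$ on it. Since $H_N\ge-C$, we get $\limsup N^{-1}\log S_N(\mathcal C')\le C-M$. Letting $M\to\infty$ and then $m\uparrow\inf_{\mathcal C}J$ completes the upper bound.

**Step 2.** We prove the lower bound. Let $\nu\in\mathcal O$ be regular and let $\delta>0$. By Lemma 3.2 and the law of large numbers, the event
$$G_N=\Big\{\nu_N\in\mathcal O,\quad H_N(\lambda)\le H(\nu)+\delta,\quad\frac1N\sum_{i=1}^N\log\frac{d\nu}{d\omega}(X_i)\le\operatorname{Ent}(\nu|\omega)+\delta\Big\}$$
satisfies $\mathsf P^\nu(G_N)\to1$. A change of measure gives
$$S_N(\mathcal O)\ge e^{-N\sigma(H(\nu)+\delta)}\,e^{-N(\operatorname{Ent}(\nu|\omega)+\delta)}\,\mathsf P^\nu(G_N).$$
Since $1/\sigma\to\varepsilon$ and $\delta$ is arbitrary, $\liminf(N\sigma)^{-1}\log S_N(\mathcal O)\ge-J(\nu)$. By Lemma 3.3, the infimum of $J$ over regular measures in $\mathcal O$ is $\inf_{\mathcal O}J$. This proves (3.1).

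**Step 3.** We conclude. By (2.7),
$$c^NZ_N'\,\mathbb P_N(\nu_N\in\mathcal A)=e^{o(N)}S_N(\mathcal A).$$
Taking $\mathcal A=\mathcal M(\mathbb R)$ and using (3.1) and (2.8) gives (1.9). It then follows from (3.1) that, under $\mathbb P_N$, the measures $\nu_N$ satisfy an LDP with speed $N\sigma$ and good rate function $J-\min J$.

By the contraction principle [DeZe, Theorem 4.2.1] and Lemma 2.3, $\Phi(\nu_N)$ satisfies an LDP with good rate function $\mathcal F-\mathcal F_*$. Finally, $q_{\mu_N}(u)=q_{\nu_N}(u)+h\theta\lfloor Nu\rfloor$. The Lévy distance between $\mu_N$ and $\Phi(\nu_N)$ is therefore at most
$$\sup_u\big|h\theta\lfloor Nu\rfloor-\kappa u\big|\le|hN\theta-\kappa|+h\theta\longrightarrow0.$$
This bound is deterministic, so the two sequences are exponentially equivalent and the theorem follows. ∎

### 3.2. Convergence of the energies

Put $i(u)=N-\lfloor Nu\rfloor$. For $\lambda\in\mathbb Y_N$ we have $q_{\nu_N}(u)=z_{i(u)}$ and
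$$H_N(\lambda)=\frac{N\theta}\sigma\int_0^1\!\!\int_0^1K_{i(u)i(v)}\,du\,dv+\int_0^1W_{i(u)}\,du.\tag{3.2}$$
Both lemmas rest on the following claim.

**Claim.** *If $\lambda^N\in\mathbb Y_N$ and $\nu^N\to\nu$, then $\nu\in\mathcal M(\Lambda)$, and for almost all $u,v$,*
$$W_{i(u)}\to W_\nu(u),\qquad K_{i(u)i(v)}\to K_\nu(u,v)\ \text{ in }(-\infty,\infty].\tag{3.3}$$

To prove it, note that $\nu\in\mathcal M(\Lambda)$ because $ha_N\to a$ and $hb_N\to b$. For almost every $u$ we have $z_{i(u)}\to z(u)$, and hence $x_{i(u)}\to x(u)$. The first limit follows from the locally uniform convergence of $V_N$.

For the second, take two such points $u\ne v$, so that $|i(u)-i(v)|\to\infty$. In (C), the integers $z_{i(u)}$ and $z_{i(v)}$ are eventually constant and $\theta\to0$, so (2.4) gives the limit. In (E) and (D), $h\to0$ and we use (2.6). If $x(u)\ne x(v)$, the right side of (2.6) tends to zero. If $x(u)=x(v)$, the left inequality gives $K_{i(u)i(v)}\to\infty=K_\nu(u,v)$. The claim is proved.

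*Proof of Lemma 3.1.* For (a), we may assume that the lower limit is finite, and pass to a subsequence that realizes it and has $\lambda^N\in\mathbb Y_N$. The integrands in (3.2) are bounded below by Lemma 2.2, so Fatou's lemma and (3.3) give the result. When $g=0$ we use only that the first term of (3.2) is at least $-(N\theta/\sigma)\log2$, which tends to zero.

For (b), let $t_N(R)$ be the fraction of indices with $|x_i|\ge R$, where $R\ge3$. By (2.1) and (2.6),
$$H_N(\lambda^N)\ge\big(t_N(R)^2-N^{-1}\big)\log(R/3)-C.$$
Hence $\limsup_Nt_N(R)\to0$ as $R\to\infty$. Since $|x_i-z_i|\le C$, the sequence $(\nu^N)$ is tight. ∎

*Proof of Lemma 3.2.* Almost surely $\frac1N\sum\delta_{X_i}\to\nu$, and so $\nu_N\to\nu$. Because $\nu$ is regular, for all large $N$ we have $\lambda\in\mathbb Y_N$, and all $x_i,z_i$ lie in a fixed compact set. Thus (3.3) holds almost everywhere for the measure $\mathsf P^\nu\otimes du\otimes dv$. It remains to check uniform integrability.

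The $W_i$ are uniformly bounded. In (C) the $K_{ij}$ are uniformly bounded too, by (2.6). In (E) and (D), for $i\ne j$,
$$h+|x_i-x_j|\ge h+|z_i-z_j|\ge|X_{(i)}-X_{(j)}|.$$
So (2.6) gives $|K_{ij}|\le C+\big|\log|X_{(i)}-X_{(j)}|\big|$. A sum over all pairs is unchanged by reordering the sample, and therefore
$$\mathsf E^\nu\Big[\frac1{N^2}\sum_{i,j}K_{ij}^2\Big]\le C+2\iint\log^2|s-t|\,\nu(ds)\nu(dt)<\infty.$$
In all cases the integrands in (3.2) are bounded in $L^2$ and converge almost everywhere. They converge in $L^1$, so $H_N(\lambda)\to H(\nu)$ in $L^1(\mathsf P^\nu)$. ∎

### 3.3. Approximation by regular measures

*Proof of Lemma 3.3.* In (C) this follows from Lemma 2.4, so consider (E) and (D). Let $\mu=\Phi(\nu)$. By Lemma 2.3, it suffices to approximate $\mu$ by images of regular measures, with upper limit of $\mathcal F$ at most $\mathcal F(\mu)$.

Since $\mathcal F(\mu)<\infty$, the measure $\mu$ has no atoms. Let $I_n$ be compact intervals increasing to the interior of $\Delta$, and let $\mu_{(n)}$ be $\mu$ conditioned on $I_n$. Then $\mu(I_n)\to1$ and $\mu_{(n)}\to\mu$. The integrals that contribute to $\mathcal F(\mu)$ in (1.1) or (1.5) converge absolutely. By dominated convergence, $E_V(\mu_{(n)})\to E_V(\mu)$ in (E), and $\mathcal F(\mu_{(n)})\to\mathcal F(\mu)$ in (D).

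*Case $\kappa=0$.* Here $\Phi$ is the identity. Let $\mu_{n,t}$ be the convolution of $\mu_{(n)}$ with the uniform law on $[-t,t]$. It is regular for small $t$. As $t\to0$, we have $\mu_{n,t}\to\mu_{(n)}$ and $\int Vd\mu_{n,t}\to\int Vd\mu_{(n)}$.

Convolution does not increase $\int\rho\log\rho$, by Jensen's inequality. It does not increase the logarithmic energy either. Indeed, by convexity the mutual energy of two translates of $\mu_{(n)}$ is at most the energy of $\mu_{(n)}$, and the energy of $\mu_{n,t}$ is an average of these mutual energies. Thus $\limsup_{t\to0}\mathcal F(\mu_{n,t})\le\mathcal F(\mu_{(n)})$, and a diagonal sequence has the required properties.

*Case $\kappa>0$.* We are in (E). As $a<b$, the interior of $\Delta$ contains a compact interval $I$ of length $|I|>\kappa$. Let $\upsilon$ be the uniform law on $I$, and put $\mu_{n,t}=(1-t)\mu_{(n)}+t\upsilon$ for $t\in(0,1)$. Its density is at most
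$$\frac{1-t}{\kappa\,\mu(I_n)}+\frac t{|I|}.$$
For fixed $t$ and large $n$, this is at most $1/\kappa'$ for some $\kappa'>\kappa$. Then $\Phi^{-1}(\mu_{n,t})$ has density at most $1/(\kappa'-\kappa)$ and compact support in $(a,b)$, so it is regular. By convexity,
$$\mathcal F(\mu_{n,t})\le(1-t)E_V(\mu_{(n)})+tE_V(\upsilon).$$
Since $E_V(\upsilon)<\infty$, letting $n\to\infty$ and then $t\to0$ finishes the proof. ∎

## 4. Applications

We specify each ensemble by its weight $w(\ell)=e^{-\sigma_NV_N(h_N\ell)}$. The first two examples extend those of [DiZh, Section 4]. The third shows a phenomenon that is absent at fixed temperature.

### 4.1. Jack measures

Take $a_N=0$, $b_N=\infty$ and $w(\ell)=\eta_N^{\ell}/\Gamma(\ell+1)$ with $\eta_N>0$. This is the pure Plancherel Jack measure. It is also the law at time $\eta_N/\theta_N$ of the Gorin–Shkolnikov process [GS] started from the empty partition.

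**Corollary 4.1.**

*(a) Suppose that $N\theta_N\to\infty$ and $\eta_N=tN\theta_N$ with $t>0$. Then the empirical measures of the points $\ell_i/(N\theta_N)$ satisfy the LDP of regime (E), with speed $N^2\theta_N$, $\kappa=1$, $\Delta=[0,\infty)$ and $V(x)=x\log x-x\log(et)$.*

*(b) Suppose that $N\theta_N\to\gamma\in(0,\infty)$ and $\eta_N\to\eta\in(0,\infty)$. Then the empirical measures of the points $\ell_i$ satisfy the LDP of regime (C), with speed $N$, $\Lambda=\mathbb Z_{\ge0}$ and $V(x)=\log\Gamma(x+1)-x\log\eta$. The rate function has a unique zero.*

*Proof.* Extend all potentials evenly to $\mathbb R$. Stirling's formula gives
$$0\le\log\Gamma(y+1)-y\log y+y\le C\log(2+y)\qquad(y\ge0).$$
In (a) this yields $0\le V_N(x)-V(x)\le C\sigma_N^{-1}\log(2+\sigma_N|x|)$. As $V$ grows superlinearly, Assumption 2 holds.

In (b), $V_N\to V$ locally uniformly, $V_N(x)\ge|x|\log|x|-C|x|$, and $V$ is eventually increasing in $|x|$. So Assumption 2 holds here as well. The function (1.8) is $f(y)=\log(\eta y)$, and Theorem 1.1(4) gives uniqueness. ∎

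The zero in (b) must be the limit computed in [CD2, Theorem 7.1], translated by $\gamma$ to match our coordinates. Thus the numbers $\gamma-y_k$, $k\ge0$, are the zeros of $z\mapsto{}_1F_1(\gamma;z;-\eta)/\Gamma(z)$. Corollary 4.1 adds a variational characterization of that limit and the exponential cost of deviating from it.

### 4.2. Discrete Cauchy ensembles

Take $a_N=-\infty$, $b_N=\infty$, $\alpha>1/2$ and
$$w(\ell)=(1+h_N^2\ell^2)^{-(N-1)\theta_N-\alpha}.$$
The ensemble of [DiZh, Section 4.2] is the case $\theta_N=\alpha=\theta>1/2$, $h_N=1/N$. For fixed $\theta\ne\alpha$ and $h_N=1/N$, neither alternative in Remark 1.4 holds.

The equilibrium measure was identified in [DiZh] for $\theta\le\pi$, and its form for $\theta>\pi$ was left as a question in Section 4.2 of that paper. Formula (4.1) with $\kappa=\theta$ answers it.

**Corollary 4.2.** *Under Assumption 1, Theorem 1.3 applies to these ensembles, with $V=L$ in (E) and $V=(\gamma+\alpha)L$ in (D) and (C). In (E), the minimizer is the standard Cauchy law if $\kappa\le\pi$. If $\kappa>\pi$ and $r=\sqrt{\kappa^2/\pi^2-1}$, it has density*
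$$\rho(x)=\frac1\kappa\bigg(1-\mathbf 1\{|x|>r\}\,\frac{|x|\sqrt{x^2-r^2}}{1+x^2}\bigg).\tag{4.1}$$

*Proof.* Assumption 2 is immediate. The Cauchy law minimizes $E_L$ over $\mathcal M(\mathbb R)$ by [Ha, Example 1.3 and Remark 2.2], and it lies in $\mathcal M_\kappa(\mathbb R)$ when $\kappa\le\pi$.

Let $\kappa>\pi$, and note that $0<\rho\le1/\kappa$. On the closed upper half-plane define
$$G(z)=\frac z{1+z^2}-\frac{\mathrm i\pi}\kappa\bigg(1-\frac{z\sqrt{z^2-r^2}}{1+z^2}\bigg),$$
with $\sqrt{z^2-r^2}\sim z$ at infinity. The residue at $z=\mathrm i$ is $\frac12(1-\pi\sqrt{1+r^2}/\kappa)=0$. So $G$ is holomorphic, is continuous up to $\mathbb R$, and equals $z^{-1}+O(|z|^{-2})$ at infinity.

On $\mathbb R$ we have $\operatorname{Im}G=-\pi\rho$. Cauchy's formula gives $G(z)=\int\rho(s)(z-s)^{-1}ds$, and the behavior at infinity gives $\int\rho=1$. As $\rho$ is bounded and is $O(x^{-2})$, its energy $E_L$ is finite.

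Let $\Psi(x)=\int\log|x-s|^{-1}\rho(s)ds+\frac12L(x)$. Integrating $\operatorname{Re}G$ along horizontal segments and letting their height tend to zero, we find
$$\Psi'(x)=\frac x{1+x^2}-\operatorname{Re}G(x)=\mathbf 1\{|x|<r\}\,\frac{\pi x\sqrt{r^2-x^2}}{\kappa(1+x^2)}.$$
Hence $\Psi\le\Psi(r)$ everywhere, with equality on $\{|x|\ge r\}$, which is the support of $(\kappa^{-1}-\rho)dx$.

By [DiZh, Theorem 1.1(4)], a measure $\mu\in\mathcal M_\kappa(\mathbb R)$ of finite energy is the minimizer if its function $\Psi$ is at most some constant on the support of $\mu$, and at least that constant on the support of $\kappa^{-1}dx-\mu$. Both conditions hold here. ∎

### 4.3. Gaussian weights and symmetry breaking

In (E) and (D), Theorems 1.1 and 1.3 always give a law of large numbers. In (C) it can fail for a strictly convex potential.

**Corollary 4.3.** *Consider regime (C) with $\gamma>0$, $a_N=-\infty$, $b_N=\infty$ and*
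$$V_N(x)=M(x-\xi_N)^2,\qquad\xi_N=\frac{1+(N-1)\theta_N}2.$$
*There is $M_0(\gamma)$ such that, for $M>M_0(\gamma)$, the rate function has at least two zeros, and no subsequence of $\mu_N$ converges in probability to a deterministic measure.*

*Proof.* Assumption 2 holds with $V(x)=M(x-\xi)^2$ and $\xi=(1+\gamma)/2$. Write $\mathcal F_M$ for the free energy, and $m(\mu)=\int(x-\xi)^2d\mu$. Then $\mathcal F_M=\mathcal F_1+(M-1)m$ for $M\ge1$.

Reflection about $\xi$ sends $\mu^p$ to $\mu^{\tilde p}$, where $\tilde p_k=p_{1-k}$, and it preserves $\mathcal F_M$. If $\mu^p$ is symmetric, then $P_0=1/2$, so $\mu^p$ gives no mass to $(\xi-\frac12,\xi+\frac12)$. Its density is at most $1/\gamma$, and therefore
$$m(\mu^p)\ge\frac2\gamma\int_{1/2}^{(1+\gamma)/2}t^2dt=\frac14+\frac\gamma4+\frac{\gamma^2}{12}.$$
The uniform law $\upsilon$ on $[0,\gamma]$ corresponds to $p=\delta_0$, and it has $m(\upsilon)=\frac14+\frac{\gamma^2}{12}$. So no symmetric measure is a minimizer once
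$$(M-1)\gamma/4>\mathcal F_1(\upsilon)-\min\mathcal F_1.$$
A minimizer and its reflection are then two distinct zeros of the rate function.

The map $\lambda_i\mapsto1-\lambda_{N+1-i}$ preserves $\mathbb P_N$ and reflects $\mu_N$ about $\xi_N$. A deterministic subsequential limit would thus be symmetric about $\xi$. By Theorem 1.3 it would also be a minimizer, which is impossible. ∎

## References

[BG] G. Ben Arous and A. Guionnet, *Large deviations for Wigner's law and Voiculescu's non-commutative entropy*, Probab. Theory Related Fields 108 (1997).

[Be] R. J. Berman, *On large deviations for Gibbs measures, mean energy and Gamma-convergence*, arXiv:1610.08219.

[BGG17] A. Borodin, V. Gorin and A. Guionnet, *Gaussian asymptotics of discrete β-ensembles*, Publ. Math. IHÉS 125 (2017), 1–78.

[BGG26] G. Borot, V. Gorin and A. Guionnet, *Macroscopic asymptotics in discrete beta-ensembles and random tilings*, arXiv:2601.16377.

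[CD1] C. Cuenca and M. Dołęga, *Discrete N-particle systems at high temperature through Jack generating functions*, arXiv:2502.13098.

[CD2] C. Cuenca and M. Dołęga, *Crystallization of discrete N-particle systems at high temperature*, arXiv:2510.23496.

[CDM] C. Cuenca, M. Dołęga and A. Moll, *Universality of global asymptotics of Jack-deformed random Young diagrams at varying temperatures*, arXiv:2304.04089.

[DD] S. Das and E. Dimitrov, *Large deviations for discrete β-ensembles*, arXiv:2103.15227.

[DeZe] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[DiZh] E. Dimitrov and H. Zhang, *A global large deviation principle for discrete β-ensembles*, Electron. J. Probab. 28 (2023), no. 105. Statements and numbering are quoted from arXiv:2203.03026.

[DLR] P. Dupuis, V. Laschos and K. Ramanan, *Large deviations for configurations generated by Gibbs distributions with energy functionals consisting of singular interaction and weakly confining potentials*, Electron. J. Probab. 25 (2020), no. 46.

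[Fe] D. Féral, *On large deviations for the spectral measure of discrete Coulomb gas*, Séminaire de Probabilités XLI, Springer, 2008.

[GZ] D. García-Zelada, *A large deviation principle for empirical measures on Polish spaces: Application to singular Gibbs measures on manifolds*, arXiv:1703.02680.

[GS] V. Gorin and M. Shkolnikov, *Multilevel Dyson Brownian motions via Jack polynomials*, Probab. Theory Related Fields 163 (2015).

[Ha] A. Hardy, *A note on large deviations for 2D Coulomb gas with weakly confining potential*, Electron. Commun. Probab. 17 (2012).

[Jo] K. Johansson, *Shape fluctuations and random matrices*, Comm. Math. Phys. 209 (2000).

[Po] R. Poghossian, *Deforming SW curve*, J. High Energy Phys. 04 (2011), 033.
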